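# Efficient Variable Selection in Multi-Group Sparse Discriminant Analysis via a Convex Wilks' Lambda

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-group sparse discriminant analysis fits the projected mean contrasts to the identity matrix. Any invertible target defines the same population classifier, and we ask which target is best for variable selection. We show that the identity corresponds to a convex relaxation of Pillai's trace, and that every smooth concave MANOVA criterion has such a relaxation. For each criterion we find the exact threshold for selecting weak variables in the presence of strong ones. With two groups all thresholds agree. With three or more groups, a criterion attains the information-theoretic threshold in every such model if and only if it is a function of Wilks' $\Lambda$. The Pillai and Lawley–Hotelling relaxations, which are the ones in current use, lose a factor that grows without bound as one group moves away from the others. The Wilks relaxation adds a log-determinant term to the usual objective. We prove finite sample selection and estimation guarantees for it, with a tuning parameter and constants that do not depend on the separation of the groups.

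## 1 Introduction

Suppose that $p$ variables are measured on $n$ independent subjects from $G$ groups, with $n_g$ subjects drawn from $\mathcal N(\mu_g,\Sigma)$. We wish to identify the variables that the optimal classification rule uses, allowing $p\gg n$.

Write $r=G-1$ and $\nu=n-G$. Let $W$ be the pooled sample covariance matrix, with divisor $\nu$. Let $D\in\mathbb R^{p\times r}$ hold the orthogonal contrasts of the group averages,
$$D_l=\frac{\sqrt{n_{l+1}}\sum_{g\le l}n_g(\bar X_g-\bar X_{l+1})}{\sqrt{nN_lN_{l+1}}},\qquad N_l=n_1+\dots+n_l .$$
The Multi-Group Sparse Discriminant Analysis (MGSDA) estimator of Gaynanova, Booth and Wells [6] minimizes
$$L(V,B)=\tfrac12\operatorname{Tr}(V^\top WV)+\tfrac12\|D^\top V-B\|_F^2+\lambda\sum_{j=1}^p\|v_j\|_2\tag{1.1}$$
over $V\in\mathbb R^{p\times r}$ with rows $v_j$, with the target fixed at $B=I$. Gaynanova and Kolar [7] showed that, for bounded $G$, it selects $s$ relevant variables under the two-group scaling $n\asymp s\log p$.

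Let $\Delta=\mathbb E D$ and $M=\Delta^\top\Sigma^{-1}\Delta$. As noted in [7], MGSDA estimates $\Sigma^{-1}\Delta$ only up to the right factor $(I+M)^{-1}$, which changes neither the support nor the classifier. The same holds for any invertible $B$. The penalty, however, is not invariant under such factors. Is $B=I$ the right choice for variable selection? If not, can a convex program find the right one?

We show that the efficient target is $(I+M)^{1/2}$, and that it is found by the jointly convex program
$$(\widehat V,\widehat B)\in\arg\min_{V,\;B\succ0}\ \{L(V,B)-\log\det B\}.\tag{1.2}$$
We call (1.2) Wilks Sparse Discriminant Analysis (WSDA).

To illustrate the difference, let $\Sigma=I$, fix $G\ge3$, and let $1-\tau$ be the largest partial Wilks' $\Lambda$ of a relevant variable. In the asymptotic regime of §5, the worst-case boundary for exact recovery over models with $\|M\|_2\le m$ is
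$$\begin{aligned}\sqrt{n\tau}&=\sqrt{2\log p}+\sqrt{2\log s}&&\text{for WSDA},\\ \sqrt{n\tau}&=\sqrt{2(1+m)\log p}+\sqrt{2\log s}&&\text{for MGSDA with its best }\lambda.\end{aligned}\tag{1.3}$$
No procedure improves on the first line.

For two groups, Kolar and Liu [9] obtained optimal selection rates, and Mai and Zou [11] showed that several sparse discriminant methods share one solution path. For more groups, selection consistency is proved in [6, 7, 10] without sharp constants. The estimation bounds of Gaynanova [5] avoid the irrepresentable condition, but they grow with the separation of the groups. Abramovich and Pensky [1] select variables by their marginal means, and Oda et al. [14] study an information criterion for $p<n$. To our knowledge, the effect of the target on selection has not been determined.

Several ingredients come from regression. We use the variational form of the group penalty [2], which Sagnol and Pauwels [16] linked to $A$-optimal design. Program (1.2) is a $D$-optimal counterpart. For $r=1$ it has the form of the penalized likelihood of Städler et al. [17]. The multivariate square-root lasso [18, 12] also obtains a pivotal $\lambda$ by whitening residuals, but it keeps the metric of the penalty fixed. Irrelevant variables are handled by the primal-dual witness method [19, 13]. Our efficiency result parallels the Bahadur optimality of Wilks' test in classical MANOVA [8].

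Notation is set in §2 and the relaxations are defined in §3. Finite sample guarantees appear in §4 and exact thresholds in §5. Limitations are discussed in §6, and §7 contains the proofs.

## 2 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\preceq$ for the Loewner order. For a matrix $V$, let $\|V\|_{\infty,2}=\max_j\|v_j\|_2$ and $\|V\|_{1,2}=\sum_j\|v_j\|_2$. Group sizes are treated as fixed, and $\pi_g=n_g/n$.

Let $\Psi=\Sigma^{-1}\Delta$ have rows $\psi_j$, and let $A=\{j:\psi_j\ne0\}$ and $s=|A|\ge1$. Put $\Omega=\Sigma_{AA}^{-1}$ and $H=(I+M)^{-1}$. Then $\Psi_A=\Omega\Delta_A$ and $M=\Delta_A^\top\Omega\Delta_A$. The strength of a variable $j\in A$ is
$$\tau_j=\psi_j^\top H\psi_j/\Omega_{jj}.$$
Deleting $j$ from $A$ lowers $M$ by $\psi_j\psi_j^\top/\Omega_{jj}$, and so multiplies $\det(I+M)$ by $1-\tau_j$. Thus $1-\tau_j$ is the population partial Wilks' $\Lambda$.

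We have $D=\Delta+E$, where the columns of $E$ are independent $\mathcal N(0,\Sigma/n)$. Also $W=Z^\top Z$, where $Z$ is independent of $E$ and has $\nu$ independent $\mathcal N(0,\Sigma/\nu)$ rows. Set
$$\mathbf X=\begin{pmatrix}D^\top\\ Z\end{pmatrix},\qquad \mathbf Y=\begin{pmatrix}I_r\\0\end{pmatrix},$$
and let $x_j$ be the $j$th column of $\mathbf X$. The quadratic part of (1.1) equals $\frac12\|\mathbf YB-\mathbf XV\|_F^2$. A *noise vector of variance $\sigma^2$* means a centered Gaussian vector with covariance $\sigma^2\operatorname{diag}(I_r/n,I_\nu/\nu)$.

## 3 Convex Relaxations of the MANOVA Criteria

Classical subset selection evaluates a function of $D_S^\top W_{SS}^{-1}D_S$ on each subset $S$. We replace the subset by weights $w\in[0,\infty)^p$ and define a symmetric matrix $M_w\succeq0$ by
$$u^\top M_wu=\max_{v\in\mathbb R^p}\Big\{2u^\top D^\top v-v^\top Wv-\sum_jv_j^2/w_j\Big\},\tag{3.1}$$
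where $w_j=0$ forces $v_j=0$. Infinite weights on $S$ recover the classical matrix.

A *criterion* is a concave, continuously differentiable function $F$ on the positive semidefinite $r\times r$ matrices, with $\nabla F\succ0$. Its relaxation is
$$\max_{w\ge0}\Big\{F(M_w)-\lambda^2\sum_jw_j\Big\},\qquad\lambda>0,\tag{3.2}$$
and the selected set $\widehat A$ is the support of a solution. Define
$$C_F(N)=(I+N)^{1/2}\,\nabla F(N)\,(I+N)^{1/2}.$$
The classical criteria are as follows.

| Criterion | $F(N)$ | $C_F(N)$ |
|---|---|---|
| Pillai | $\operatorname{Tr}N(I+N)^{-1}$ | $(I+N)^{-1}$ |
| Wilks | $\log\det(I+N)$ | $I$ |
| Lawley–Hotelling | $\operatorname{Tr}N$ | $I+N$ |

Finally, put $H_w=(I+M_w)^{-1}$ and
$$Q_w=(I+\mathbf X\operatorname{diag}(w)\mathbf X^\top)^{-1}\mathbf Y,\qquad U_w=Q_wH_w^{-1/2},\qquad S_j(w)=\|C_F(M_w)^{1/2}U_w^\top x_j\|_2 .$$

**Theorem 1.**

*(a) The objective in (3.2) is concave, with partial derivatives $S_j(w)^2-\lambda^2$. Hence $w$ is a solution if and only if $S_j(w)\le\lambda$ for all $j$, with equality when $w_j>0$.*

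*(b) If $w$ is a solution and $B=\{H_w^{-1}\nabla F(M_w)H_w^{-1}\}^{1/2}$, then $L(\cdot,B)$ has a minimizer with $\|v_j\|_2=\lambda w_j$ for all $j$.*

*(c) Under $w_j=\|v_j\|_2/\lambda$, the Pillai relaxation is equivalent to MGSDA, and the Wilks relaxation is equivalent to WSDA. For invertible $T$, the relaxation of $\operatorname{Tr}(T^\top NT)$ is equivalent to minimizing $\frac12\operatorname{Tr}(V^\top WV)-\operatorname{Tr}(V^\top DT)+\lambda\|V\|_{1,2}$.*

When the columns of $DT$ are $\bar X_g-\bar X_1$, the last program is the estimator of Mai, Yang and Zou [10]. By (b), each criterion is a rule for choosing the target in (1.1).

For fixed $V$, the optimal $B$ in (1.2) is $\frac12\{N+(N^2+4I)^{1/2}\}$, where $N$ is the symmetric part of $D^\top V$. So WSDA adds one closed-form block to coordinate descent for MGSDA.

## 4 Consistent Variable Selection of the Relaxations

Fix $\eta\in(0,1)$ and put
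$$u_k=\sqrt{2\log(k/\eta)},\qquad \epsilon=\frac{\sqrt s+\sqrt r+u_1}{\sqrt\nu},\qquad\chi=\frac{1+\epsilon}{1-\epsilon}.$$
Assume $\epsilon<1$. Rescale $F$ if necessary, and let $\omega\ge1$ satisfy
$$\omega^{-1}I\preceq C_F(N)\preceq I\quad\text{whenever } N\succeq0,\ \ I+N\preceq\chi^2(I+M).\tag{4.1}$$
For WSDA, $\omega=1$. For the Pillai and Lawley–Hotelling criteria we may take $\omega=\chi^2(1+\|M\|_2)$. We use two conditions.

**(C1)** Irrepresentability. For some $\alpha\in(0,1]$, $\ \max_{j\notin A}\|\Omega\Sigma_{Aj}\|_1\le1-\alpha$.

**(C2)** Signal strength. For every $j\in A$, with $\Omega_j$ the $j$th column of $\Omega$,
$$\frac{\sqrt{\tau_j}}{\chi}>\sqrt\omega\,\lambda\frac{\|\Omega_j\|_1}{\sqrt{\Omega_{jj}}}+\frac{u_s}{\sqrt\nu}.$$

**Theorem 2.** *Let $\bar\sigma^2=\max_{j\notin A}(\Sigma_{jj}-\Sigma_{jA}\Omega\Sigma_{Aj})$. Suppose that (C1) and (C2) hold and*
$$\lambda>\frac{\bar\sigma(\sqrt r+u_p)}{\alpha\sqrt\nu}.$$
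*Then, with probability at least $1-4\eta$, program (3.2) has a solution and every solution has support $A$.*

For WSDA the means enter only through the $\tau_j$. Suppose that $\alpha^{-1}$, $\max_j\Sigma_{jj}$ and $\max_j\|\Omega_j\|_1$ are bounded. Then it suffices that
$$n\gtrsim s+\frac{G+\log p}{\min_j\tau_j},$$
for any number of groups and any separation. There is no separate requirement $n\gtrsim s\log p$, in line with the gain from several responses found in regression [13].

For a direct comparison, take $\Sigma=I$ and $s\ge G$. The proof in [7] requires
$$n\gtrsim Gs\log p\quad\text{and}\quad\min_j\|\psi_j\|_2^2\gtrsim(1+\|M\|_2)^2\,Gs\log p/n.$$
For WSDA it is enough that
$$n\gtrsim s+G\quad\text{and}\quad\min_j\|\psi_j\|_2^2\gtrsim(1+\|M\|_2)(G+\log p)/n.$$

Without (C1), WSDA still estimates the discriminant subspace uniformly over the means. The separation that survives projection on $V$ is $M[V]=\Delta^\top V(V^\top\Sigma V)^{+}V^\top\Delta$.

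**Theorem 3.** *There are absolute constants $K,K'$ with the following property. Suppose that $\max_j\Sigma_{jj}\le1$, $\Sigma\succeq\kappa I$, $\nu\ge K(r+\kappa^{-1}s\log p)$ and $\lambda\ge K\sqrt{(r+\log p)/\nu}$. With probability at least $1-K'/p$, every WSDA solution satisfies*
$$\operatorname{Tr}\{H(M-M[\widehat V])\}\le\min_{O^\top O=I}\|\Sigma^{1/2}(\widehat VO-\Psi H^{1/2})\|_F^2\le K's\lambda^2/\kappa .$$

Each difference $\mu_g-\mu_{g'}$ equals $\Delta u$ for some $u$ with $\|u\|_2^2=\pi_g^{-1}+\pi_{g'}^{-1}$. Its squared Mahalanobis length $d^2=u^\top Mu$ therefore drops under projection by at most
$$K's\lambda^2\kappa^{-1}(d^2+\pi_g^{-1}+\pi_{g'}^{-1}),$$
wherever the other groups lie.

### 4.1 Outline of the proof

Let $w^A$ solve (3.2) among weights supported on $A$, and let $w^{(j)}$ solve it among weights supported on $A\setminus\{j\}$. These solutions exist because (3.1) gives $M_w\preceq D_A^\top W_{AA}^{-1}D_A$ for such weights. If there are several, we take the one of least norm.

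**Lemma 4.** *If $S_j(w^A)<\lambda$ for all $j\notin A$, then $w^A$ solves (3.2) and every solution is supported in $A$. If also $S_j(w^{(j)})>\lambda$ for all $j\in A$, then every solution has support $A$.*

Each variable is thus tested against a solution computed without it. This avoids any expansion of the random subgradient of the penalty. The next lemma controls the noise and the signal in these tests.

**Lemma 5.** *For every $w$, $\|U_w\|_2\le1$ and $U_w^\top\mathbf Y=H_w^{1/2}$. With probability at least $1-2\eta$, we have $I+M_w\preceq\chi^2(I+M)$ for all $w$ supported on $A$.*

## 5 Exact Thresholds and Efficiency

We now show that the loss measured by $\omega$ is real. Fix $G$ and any *core* model on a fixed number of variables, with covariance $\Sigma_0\succ0$ and contrasts $\Delta_0$. Assume that $\Psi_0=\Sigma_0^{-1}\Delta_0$ has no zero row, and define $M_0$ and $H_0$ as above.

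Add a set $J$ of $k\ge1$ weak variables, and let all other variables be independent noise:
$$x_j=(\mathbf X_0\beta+\mathbf Y\gamma)\,1\{j\in J\}+e_j\qquad\text{for $j$ outside the core}.\tag{5.1}$$
Here $\mathbf X_0$ holds the core columns, and the $e_j$ are independent noise vectors of variance one. In words, a weak variable has regression coefficients $\beta$ on the core and group offsets with contrasts $\gamma$. All variables have overall mean zero.

Let $p\to\infty$ with $k^2\log p=o(n)$ and $\log k/\log p\to a\in[0,1)$. Put $\rho=\sqrt{2\log p/n}$, fix $h\ne0$, and take
$$\gamma=\rho H_0^{-1/2}h,\qquad\|\beta\|_2=\mathcal O(\rho).$$
The weak rows of $\Psi$ equal $\gamma$, and its core block is $\Psi_0-k\beta\gamma^\top\to\Psi_0$. So eventually $A$ is the union of the core and $J$. Moreover $M=M_0+k\gamma\gamma^\top\to M_0$, and $n\tau_j\sim2\|h\|_2^2\log p$ for $j\in J$.

**Theorem 6.** *Let $F$ be any criterion, let $C=C_F(M_0)$, and set*
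$$\theta_F=\min_{\|x-h\|_2\le\sqrt a}\frac{x^\top Cx}{\|C\|_2}.$$

*(a) If $\theta_F>1$, take $\lambda=t\rho\|C\|_2^{1/2}$ with fixed $t\in(1,\sqrt{\theta_F})$. With probability tending to one, (3.2) has a solution and every solution has support $A$.*

*(b) If $\theta_F<1$, then with probability tending to one there is no $\lambda>0$ for which (3.2) has a solution with support $A$.*

For WSDA, $C=I$ and the boundary is $\|h\|_2=1+\sqrt a$. This cannot be improved uniformly in $\beta$, by a reduction to the known normal means boundary (see [3]).

**Theorem 7.** *Let $\beta=-\Psi_0H_0\gamma$, and let $J$ be uniform among the $k$-subsets outside the core. If $\|h\|_2<1+\sqrt a$, then $\mathbb P(\widehat A=A)\to0$ for every estimator, even one that knows all parameters except $J$.*

When $a=0$, criterion $F$ needs $\|C\|_2\|h\|_2^2/(h^\top Ch)$ times as many observations as WSDA. For the Pillai and Lawley–Hotelling criteria, the maximum of this ratio over $h$ is
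$$\frac{1+\sigma_{\max}(M_0)}{1+\sigma_{\min}(M_0)}.$$
The two fail in opposite directions. Pillai's trace misses weak variables along well separated contrasts, and the Lawley–Hotelling trace misses them along poorly separated ones.

To obtain (1.3), take one core variable of unit variance, $\beta=0$ and $M_0=\operatorname{diag}(m,0,\dots,0)$. With $h$ on the first axis, Pillai's criterion has $\theta_F=(\|h\|_2-\sqrt a)_+^2/(1+m)$. With $h$ on the second axis, $\Psi_0H_0\gamma=0$ and Theorem 7 applies. These give the necessity of both lines of (1.3). Theorem 2, with $\eta\to0$ slowly, gives their sufficiency.

Call $F$ *efficient* if, in every model (5.1) with $\|h\|_2>1+\sqrt a$, some sequence $\lambda$ recovers $A$ with probability tending to one.

**Corollary 8.** *A criterion is efficient if and only if $F(N)$ is a function of $\det(I+N)$. In that case every solution of (3.2) lies on the solution path of the Wilks relaxation.*

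For $G=2$ every criterion has this form, which agrees with the equivalences in [11]. For $G\ge3$, no fixed target $B$ and no fixed contrast matrix $T$ gives an efficient program.

The loss is not confined to weak variables.

**Proposition 9.** *Let $G=3$ and $\Sigma=I$. Let the nonzero rows of $\Delta$ be $(2\sqrt m,0)$, $(\sqrt m,0)$ and $(0,1)$, where $m\ge1$ may depend on $n$. If $n,p\to\infty$ and $n=o(m\log p)$, then with probability tending to one MGSDA recovers $A$ for no $\lambda>0$.*

Here every $\tau_j$ is at least $1/6$. By Theorem 2, WSDA needs only $n\gtrsim\log p$, for all $m$.

**Remark 10.** Theorem 2 of the November 2014 version of [7] has a factor $(1+\|M\|_2)^{-1}$ in its lower bound on $\lambda$. The example above meets the hypotheses of that theorem when $n$ is a large multiple of $\log p$ and $m\to\infty$, so the factor cannot be kept. The last step of the proof in [7] uses the bound without it, and our comparison in §4 refers to that form.

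## 6 Discussion

The target in (1.1) is immaterial for two groups, but with three it can change the required sample size by an arbitrarily large factor. Estimating it through a log-determinant term removes this loss and preserves convexity.

The results have limits. Exact recovery for general $\Sigma$ uses irrepresentability. The constants are shown to be sharp only in the setting of §5, where $G$ is fixed. We do not claim that $G+\log p$ is the best rate when $G\gg\log p$; compare [1]. Corollary 8 concerns the family (3.2), which does not include all convex estimators. We have not carried out a numerical study.

## 7 Technical Proofs

### 7.1 Proof of Theorem 1

(a) The expression in (3.1) is jointly concave in $(v,w)$, so $w\mapsto M_w$ is concave in the Loewner order. Since $F$ is concave and increasing, $F(M_w)$ is concave.

With $\Theta=\operatorname{diag}(w)^{1/2}$, (3.1) gives $M_w=D^\top\Theta(I+\Theta W\Theta)^{-1}\Theta D$. The Schur complement of the lower diagonal block of $I+\mathbf X\Theta^2\mathbf X^\top$ is $I+M_w$. Therefore
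$$H_w=\mathbf Y^\top(I+\mathbf X\operatorname{diag}(w)\mathbf X^\top)^{-1}\mathbf Y=\mathbf Y^\top Q_w.\tag{7.1}$$
Differentiating gives $\partial M_w/\partial w_j=H_w^{-1}Q_w^\top x_jx_j^\top Q_wH_w^{-1}$. Its inner product with $\nabla F(M_w)$ is $S_j(w)^2$.

(b) Set $v_j=w_jBQ_w^\top x_j$. Then $\mathbf YB-\mathbf XV=Q_wB$ and $\|BQ_w^\top x_j\|_2=S_j(w)$. The conditions in (a) are therefore the optimality conditions for $L(\cdot,B)$.

(c) We have $2\lambda\|v\|_2=\min_{w\ge0}(\|v\|_2^2/w+\lambda^2w)$, with minimizer $w=\|v\|_2/\lambda$. By the ridge regression identity and (7.1),
$$\min_V\Big\{\|\mathbf YB-\mathbf XV\|_F^2+\sum_j\|v_j\|_2^2/w_j\Big\}=\operatorname{Tr}(B^\top H_wB).$$
So a fixed target corresponds to $F(N)=-\operatorname{Tr}\{B^\top(I+N)^{-1}B\}$. For $B=I$ this is Pillai's trace minus $r$. Next,
$$\min_{B\succ0}\{\operatorname{Tr}(BH_wB)-2\log\det B\}=r-\log\det(I+M_w),$$
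attained at $B=H_w^{-1/2}$. This gives the claim for WSDA. The last claim follows by applying (3.1) to the columns of $T$. □

### 7.2 Proof of Theorem 2

*Proof of Lemma 4.* The gradient of the objective at $w^A$ is nonpositive, orthogonal to $w^A$, and strictly negative off $A$. By concavity, $w^A$ is a solution and any $w$ with weight outside $A$ is strictly worse. If $S_j(w^{(j)})>\lambda$, then increasing $w_j$ improves on the best vector supported on $A\setminus\{j\}$. So no solution has $w_j=0$. □

*Proof of Lemma 5.* The inverse matrix in (7.1) lies between $0$ and $I$, so $Q_w^\top Q_w\preceq H_w$. Together with (7.1), this gives the first two claims.

By the Gaussian singular value bounds [4, Theorem II.13], each of the inequalities
$$\sigma_{\min}(Z_A\Omega^{1/2})\ge1-\epsilon,\qquad\|\Omega^{1/2}E_A\|_2\le\epsilon$$
fails with probability at most $\eta$. When both hold, every $u$ and every $w$ supported on $A$ satisfy
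$$\{u^\top(I+M_w)u\}^{1/2}\le\frac{(\|u\|_2^2+\|\Omega^{1/2}D_Au\|_2^2)^{1/2}}{1-\epsilon}\le\frac{\{u^\top(I+M)u\}^{1/2}+\epsilon\|u\|_2}{1-\epsilon}.$$
The right side is at most $\chi\{u^\top(I+M)u\}^{1/2}$. □

*Proof of Theorem 2.* We verify the hypotheses of Lemma 4.

**1. Irrelevant variables.** For $j\notin A$ we have $x_j=\mathbf X_A\Omega\Sigma_{Aj}+e_j$. Here $e_j$ is a noise vector of variance at most $\bar\sigma^2$, independent of $\mathbf X_A$. It is centered because $\Delta=\Sigma\Psi$ and $\Psi_{A^c}=0$.

The matrix $U=U_{w^A}$ depends only on $\mathbf X_A$ and has norm at most one. By Gaussian concentration, with probability at least $1-\eta$,
$$\max_{j\notin A}\|U^\top e_j\|_2\le\bar\sigma(\sqrt r+u_p)/\sqrt\nu<\alpha\lambda .$$
Also $S_i(w^A)\le\lambda$ for $i\in A$. On the event of Lemma 5, (C1) and (4.1) now give $S_j(w^A)<(1-\alpha)\lambda+\alpha\lambda=\lambda$.

**2. Relevant variables.** For $j\in A$,
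$$x_j=-\sum_{i\in A\setminus\{j\}}\frac{\Omega_{ij}}{\Omega_{jj}}x_i+\frac{\mathbf Y\psi_j}{\Omega_{jj}}+e_j,$$
where $e_j$ is a noise vector of variance $1/\Omega_{jj}$, independent of $\mathbf X_{A\setminus\{j\}}$.

Put $w=w^{(j)}$ and $b=U_w^\top\mathbf Y\psi_j/\Omega_{jj}=H_w^{1/2}\psi_j/\Omega_{jj}$. The pair $(b,U_w)$ is independent of $e_j$. Projecting on $b/\|b\|_2$ shows that, with probability at least $1-\eta/s$,
$$\|b+U_w^\top e_j\|_2\ge\|b\|_2-u_s/\sqrt{\nu\Omega_{jj}}.$$
On the event of Lemma 5 we have $H_w\succeq\chi^{-2}H$, so $\|b\|_2\ge\chi^{-1}\sqrt{\tau_j/\Omega_{jj}}$. Since $S_i(w)\le\lambda$ for $i\in A\setminus\{j\}$,
$$S_j(w)\ge\frac1{\sqrt{\omega\Omega_{jj}}}\Big(\frac{\sqrt{\tau_j}}\chi-\frac{u_s}{\sqrt\nu}\Big)-\lambda\Big(\frac{\|\Omega_j\|_1}{\Omega_{jj}}-1\Big)>\lambda,$$
where the last step is (C2). The exceptional events have total probability at most $4\eta$. □

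### 7.3 Proof of Theorem 3

Let $V_*=\Psi H^{1/2}$ and $B_*=H^{-1/2}$. Then
$$V_*^\top\Sigma V_*=I-H\preceq I,\qquad \Sigma V_*=\Delta H^{1/2},\qquad B_*-\Delta^\top V_*=H^{1/2}.$$

For a unit vector $u$, each entry of $(W-\Sigma)V_*u$ is an average of $\nu$ centered products of Gaussian variables with variances at most one. Apply Bernstein's inequality, a $1/2$-net of the sphere in $\mathbb R^r$, and a union bound over rows. Together with the Gaussian tail bound for the rows of $E$, this gives
$$\|(W-\Sigma)V_*\|_{\infty,2}\le\lambda/4,\qquad\|E\|_{\infty,2}\le\lambda/4\tag{7.2}$$
with probability $1-\mathcal O(1/p)$.

By [15, Theorem 1], with probability at least $1-c'e^{-c\nu}$,
$$\|Zv\|_2\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\log p/\nu}\,\|v\|_1\quad\text{for all }v\in\mathbb R^p.$$
Apply this to $v=\delta g$, where $\delta\in\mathbb R^{p\times r}$ and $g\sim\mathcal N(0,I_r)$. Minkowski's inequality in $L^2(g)$ yields, for all $\delta$,
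$$\tfrac14\|\Sigma^{1/2}\delta\|_F\le\|Z\delta\|_F+9\sqrt{\log p/\nu}\,\|\delta\|_{1,2}.\tag{7.3}$$

Choose an orthogonal $O$ such that $H^{1/2}\widehat BO$ is symmetric positive definite. Right multiplication of $(V,B)$ by $O$ preserves $L$ and $|\det B|$. Put
$$\delta=\widehat VO-V_*,\qquad\delta_B=\widehat BO-B_*,\qquad\delta'=\delta_B-D^\top\delta.$$
The inequality $\log\det N\le\operatorname{Tr}(N-I)$ gives $\log\det\widehat B-\log\det B_*\le\langle H^{1/2},\delta_B\rangle$. Comparing the objective values in (1.2), we obtain
$$\begin{aligned}0\ge{}&\tfrac12\|Z\delta\|_F^2+\tfrac12\|\delta'\|_F^2-\langle E^\top V_*,\delta'\rangle+\langle(W-\Sigma)V_*-EH^{1/2},\delta\rangle\\&+\lambda(\|\delta_{A^c}\|_{1,2}-\|\delta_A\|_{1,2}).\end{aligned}$$

Let $x=\|\Sigma^{1/2}\delta\|_F$ and $b=\lambda\sqrt{s/\kappa}$. Then $\lambda\|\delta_A\|_{1,2}\le bx$ and $\|E^\top V_*\|_F\le\|E_A\|_F\|V_*\|_2\le b$. Minimizing over $\delta'$ and using (7.2) gives
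$$\|Z\delta\|_F^2+\lambda\|\delta\|_{1,2}\le b^2+4bx .$$
For large $K$, (7.3) now implies $x/4\le\sqrt{b^2+4bx}+(b+4x)/32$. Hence $x^2\le K'b^2$.

Finally, let $P$ project on the column space of $\Sigma^{1/2}\widehat V$. Then $\operatorname{Tr}\{H(M-M[\widehat V])\}=\|(I-P)\Sigma^{1/2}V_*\|_F^2$, which gives the first inequality of the theorem. □

### 7.4 Proofs for Section 5

Let $P$ project on the columns of $\mathbf X_0$, and put $R=(I-P)\mathbf Y$. By the law of large numbers, $R^\top R=R^\top\mathbf Y\to H_0$ in probability. For $j$ outside the core, define
$$g_j=\rho^{-1}H_0^{-1/2}R^\top x_j.$$
Given $\mathbf X_0$, these vectors are independent and Gaussian. Their covariance is $\{I+o_P(1)\}/(2\log p)$, and their means are $\{h+o_P(1)\}1\{j\in J\}$. Lemma 12 below gives, in probability,
$$\max_{j\notin A}\|C^{1/2}g_j\|_2^2\to\|C\|_2,\qquad\min_{j\in J}\|C^{1/2}g_j\|_2^2\to\theta_F\|C\|_2.\tag{7.4}$$

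**Lemma 11.** *Uniformly over $w$ supported on $A$ and $j$ outside the core, $S_j(w)=\mathcal O_P(\rho)$. Fix $c>0$, and restrict further to $w$ with $S_i(w)\le c\rho$ for all $i$ in the core. Then, uniformly,*
$$(1+w_j)S_j(w)=\rho\{\|C^{1/2}g_j\|_2+o_P(1)\}.\tag{7.5}$$
*Moreover, with probability tending to one, all such $w$ are positive on the core.*

*Proof.* By Lemma 5, the matrices $M_w$ lie in a fixed compact set with probability tending to one. Hence $S_j(w)$ and $\|Q_w^\top x_j\|_2$ agree up to constant factors.

Write $Q=Q_w$ and $v_j=w_jQ^\top x_j$, so that $Q=\mathbf Y-\mathbf XV$. With $\tilde x_j=(I-P)x_j$,
$$Q=R+PQ-\sum_{i\in J}\tilde x_iv_i^\top.\tag{7.6}$$
The projection $P$ has fixed rank, $\|\mathbf X_0\beta+\mathbf Y\gamma\|_2=\mathcal O_P(\rho)$, and $\log p=o(n)$. Gaussian and Bernstein tail bounds therefore show that
$$\|Px_j\|_2,\qquad\|R^\top x_j\|_2,\qquad|\langle\tilde x_i,\tilde x_j\rangle-1\{i=j\}|$$
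are $\mathcal O_P(\rho)$, uniformly over $i,j$ outside the core. Multiplying (7.6) by $x_j$ gives
$$(1+w_j)Q^\top x_j=R^\top x_j+\mathcal O_P(\rho)\|PQ\|_2+\mathcal O_P(k\rho)\max_{i\in J}\|v_i\|_2.\tag{7.7}$$
The norm of the left side is at least $\|v_j\|_2$. Since $\|Q\|_2\le1$ and $k\rho\to0$, it follows that $\max_{i\in J}\|v_i\|_2=\mathcal O_P(\rho)$. Substituting this into (7.7) proves the first claim.

Under the further restriction, $\|\mathbf X_0^\top Q\|_2=\mathcal O_P(\rho)$, and so $\|PQ\|_2=\mathcal O_P(\rho)$. The error terms in (7.7) are then $o_P(\rho)$. Also (7.1) and (7.6) give $H_w=H_0+o_P(1)$. Continuity of $C_F$ yields (7.5).

Finally, the core block of $V$ equals
$$(\mathbf X_0^\top\mathbf X_0)^{-1}\mathbf X_0^\top(\mathbf Y-Q-\mathbf X_JV_J)=\Psi_0H_0+o_P(1).$$
The limit has no zero row, so the core weights are positive. □

*Proof of Theorem 6.* (a) Lemma 11 applies to every solution of the program restricted to $A$. Since $t>1$, (7.4) and (7.5) give $S_j(w^A)<\lambda$ for all $j\notin A$. By Lemma 4, solutions of (3.2) exist and are supported in $A$. They are positive on the core by Lemma 11. If $w_j=0$ for some $j\in J$, then (7.4), (7.5) and $t^2<\theta_F$ give $S_j(w)>\lambda$. This contradicts Theorem 1(a).

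(b) Suppose that some $\lambda$ has a solution $w$ with support $A$. Then $S_j(w)=\lambda$ for all $j\in A$. Taking $j\in J$ shows that $\lambda=\mathcal O_P(\rho)$, uniformly over such solutions. Thus (7.5) applies, outside an event whose probability is arbitrarily small for large $c$. It gives
$$\min_{j\in J}\|C^{1/2}g_j\|_2+o_P(1)\ge\lambda/\rho\ge\max_{j\notin A}\|C^{1/2}g_j\|_2-o_P(1).$$
By (7.4), this has vanishing probability when $\theta_F<1$. □

*Proof of Theorem 7.* Condition on the core data. The $n$ observations of another variable $j$ form a vector with law $\mathcal N(\xi1\{j\in J\},I_n)$, where $\xi$ is known. These vectors are independent. By the law of large numbers, $\|\xi\|_2^2/n$ is $1+o_P(1)$ times
$$\beta^\top\Sigma_0\beta+\|\Delta_0^\top\beta+\gamma\|_2^2=\gamma^\top(H_0M_0H_0+H_0^2)\gamma=\gamma^\top H_0\gamma=\rho^2\|h\|_2^2.$$
The Bayes rule for exact recovery selects the $k$ largest projections on $\xi/\|\xi\|_2$. After division by $\sqrt{2\log p}$, the smallest projection in $J$ tends to $\|h\|_2-\sqrt a$, and the largest outside $A$ tends to $1$. So the Bayes rule fails with probability tending to one. □

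*Proof of Corollary 8.* Every $N\succ0$ arises as $M_0$, by taking $\Sigma_0=I$ and $\Delta_0=N^{1/2}$. If $C_F(N)$ is not scalar, take $k=1$ and let $h$ be a bottom eigenvector of length slightly above one. Then $\theta_F<1$, so $F$ is not efficient. Conversely, if $C_F$ is scalar on all $N\succ0$, it is scalar on the boundary by continuity, and $F$ is efficient by Theorem 6(a).

Now $C_F(N)$ is scalar exactly when $\nabla F(N)$ is parallel to $\nabla\log\det(I+N)$. The level sets of $\det(I+N)$ in $\{N\succ0\}$ are connected, being radial graphs over the positive definite matrices of trace one. So the condition holds everywhere exactly when $F$ is constant on these level sets. In that case the conditions of Theorem 1(a) are those of the Wilks relaxation with a rescaled $\lambda$. □

*Proof of Proposition 9.* Number the relevant variables $1,2,3$, and write $\mathbf X=\mathbf Y\Delta^\top+(e_1,\dots,e_p)$. The Gram matrix of $(\mathbf Y,e_1,e_2,e_3)$ is $I_5+\mathcal O_P(n^{-1/2})$. Suppose that an MGSDA solution $V$ has support $A$. Its residual
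$$Q=\mathbf Y(I-\Delta^\top V)-\sum_{j\le3}e_jv_j^\top$$
satisfies $\|Q\|_F^2\le2$, by comparison with $V=0$. Hence $V$ and $I-\Delta^\top V$ are $\mathcal O_P(1)$, uniformly in $\lambda$. The first row of the latter gives $2v_1+v_2=\mathcal O_P(m^{-1/2})$. Since $x_1-2x_2=e_1-2e_2$,
$$Q^\top(x_1-2x_2)=-v_1+2v_2+\mathcal O_P(n^{-1/2})=\tfrac52v_2+\mathcal O_P(n^{-1/2}+m^{-1/2}).$$
By optimality, $Q^\top x_j=\lambda v_j/\|v_j\|_2$ for $j\le3$. So the inner product of the left side with $v_2/\|v_2\|_2$ is at most $-\lambda$. It follows that
$$\lambda=\mathcal O_P(n^{-1/2}+m^{-1/2})=o_P(\rho).$$

On the other hand, the second column of $Q$ has coefficients $1-v_{32}$ on $\mathbf Y_2$ and $-v_{32}$ on $e_3$. Thus $\|Q\|_2^2\ge\frac12-o_P(1)$. The columns of $Q$ lie in the span of $(\mathbf Y,e_1,e_2,e_3)$, which is independent of the irrelevant variables. Applying Lemma 12 to their projections on this span gives, uniformly in $Q$,
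$$\lambda\ge\max_{j>3}\|Q^\top x_j\|_2\ge\{1-o_P(1)\}\rho\|Q\|_2.$$
The two bounds on $\lambda$ are incompatible with probability tending to one. □

### 7.5 Auxiliary Technical Result

The following fact about Gaussian samples is classical.

**Lemma 12.** *Let $g_1,\dots,g_k$ be independent copies of a Gaussian vector of fixed dimension, with mean $h+o(1)$ and covariance $\{I+o(1)\}/(2\log p)$. If $p\to\infty$ and $\log k/\log p\to a\in[0,1]$, then $\{g_1,\dots,g_k\}$ converges in probability, in Hausdorff distance, to the ball with center $h$ and radius $\sqrt a$.*

*Proof.* For $t>\sqrt a$, we have $k\,\mathbb P(\|g_1-h\|_2>t)\le p^{a-t^2+o(1)}\to0$. This settles the case $a=0$. If $\|x-h\|_2^2<a$, any fixed neighborhood of $x$ has probability at least $p^{-\|x-h\|_2^2-o(1)}\gg1/k$. It therefore contains a sample point with probability tending to one. A finite cover of the ball completes the proof. □
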